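# Surrogate Models from Level Sets: A Short Proof of the SME Guarantee for Federated Weight Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), a client reveals its weights only before and after several steps of local training. The Surrogate Model Extension (SME) attack of Zhu, Yao and Blaschko rests on a theorem about these two endpoints: if the gradients stay close to a plane, then with high probability some model between the endpoints has a gradient nearly parallel to the reversed update. We give a short proof of this theorem. It compares two gradients on one level set of the loss and then perturbs the endpoint once. The resulting bound and failure probability are no larger than the original ones, and the discretization error, previously left unestimated, is explicit. The proof also avoids a projection step of the original argument, which we show can fail.

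## 1. Introduction

Gradient inversion reconstructs training data from a gradient evaluated at known weights (Geiping et al., 2020). In FL (McMahan et al., 2017), an observer instead sees an update $w_T-w_0$ accumulated over $T$ hidden steps. Zhu et al. (2023) attack it by treating $w_0-w_T$ as the gradient direction of a *surrogate model* on the segment $[w_0,w_T]$. Their main result, Theorem 4.5, states that a good surrogate exists for stochastic gradient descent (SGD).

Their proof passes through two dimensions. It studies how a planar flow crosses its chord, applies this to a projected flow, and lifts the conclusion to gradient descent (GD) in $\mathbb R^p$. It then unrolls the noise recursion, applies the matrix Bernstein inequality and a union bound in the plane, and lifts a second time.

We work in $\mathbb R^p$ throughout. Maximizing one scalar function selects a point of the flow, and we compare it with the point of the chord that has the same loss. Convexity then gives the sign of a single inner product, which is enough to produce the surrogate.

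**Contributions.** (i) We prove the SME guarantee without a crossing analysis, matrix concentration or a union bound. (ii) We remove its factor $(1+\eta\beta)^{T-1}$ and bound the omitted discretization error by an explicit term of order $\eta^2$. (iii) We show by an example that the original projection step is not valid in general.

**Paper Organization.** Section 2 reviews earlier work, and Section 3 states the theorem to be proved. Section 4 presents our results, and Section 5 discusses their scope. Appendix A contains the complete proof. Appendix B, on which the proof does not depend, treats GD and gives the example.

## 2. Related Works

The closest work is Zhu et al. (2023), whose proof is the only one we know. We keep two of their ideas: bounding the out-of-plane part of an update by the decrease in loss, and transferring a surrogate to a nearby segment through two perturbation angles. None of their lemmas is assumed.

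Later attacks enlarge the family of surrogates. Xia et al. (2025) let the surrogate leave the segment and bound its mismatch by its mean distance to the iterates. That bound does not use the low-rank property and does not vanish for planar flows. Ghosh and Bhattacharya (2026) use quadrature along a curve, noting that the mean value theorem does not extend to vector-valued gradients.

Our tools are classical. Subtracting a linear function and maximizing is the usual proof of the mean value theorem. Supporting half-spaces of sublevel sets are basic in the study of descent curves (Manselli and Pucci, 1991; Daniilidis et al., 2010). Hardt et al. (2016) compare optimization paths through nonexpansiveness of the gradient step. Our noise estimate combines this with the hyperbolic cosine moment of Pinelis (1994) and the convexity argument of Hoeffding (1963).

## 3. Preliminaries

Section 3.1 fixes the model of local training, and Section 3.2 recalls the guarantee.

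### 3.1. Local Training

Let $\ell:\mathbb R^p\to\mathbb R$ be the loss and $\eta>0$ the step size. Put $\tau=T\eta$ and $\Phi(w)=w-\eta\nabla\ell(w)$. Gradient flow, GD and SGD all start at $w_0$ and follow
$$
\dot w(t)=-\nabla\ell(w(t)),\qquad w'_{t+1}=\Phi(w'_t),\qquad w_{t+1}=\Phi(w_t)-\eta\epsilon_t .
$$
The noise $\epsilon_t$ has mean zero given the past, and $\|\epsilon_t\|\le E$. The similarity loss is $\mathcal L_{sim}(a,b)=1-\cos\angle(a,b)$. Let $P$ be the orthogonal projection onto a two-dimensional subspace $V$, and let $Q=I-P$.

**Assumption 3.1.** For some $0<G<1$:

- **(a)** $\ell$ is $\gamma$-strongly convex, $\nabla\ell$ is $\beta$-Lipschitz, $\eta<1$ and $\eta\beta<1$.
- **(b)** On a convex set containing the three paths, $\|\nabla\ell\|\le L$ and $\|Q\nabla\ell\|\le G\|\nabla\ell\|$.
- **(c)** $\cos\angle\big(\nabla\ell(w(t)),\,w_0-w(\tau)\big)\ge G$ for $0\le t\le\tau$. In particular, these vectors are nonzero.

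These are the hypotheses of Zhu et al., who write $G_2$ and $E_{max}$ for $G$ and $E$. We specify the domain in (b) because a strongly convex function cannot be Lipschitz on all of $\mathbb R^p$.

We use two textbook facts. First,
$$\langle\nabla\ell(x)-\nabla\ell(y),x-y\rangle\ge\beta^{-1}\|\nabla\ell(x)-\nabla\ell(y)\|^2$$
(Nesterov, 2004, Theorem 2.1.5). Expanding $\|\Phi(x)-\Phi(y)\|^2$ then shows that $\Phi$ is $1$-Lipschitz. Second, strong convexity gives $\|\nabla\ell\|^2\ge2\gamma(\ell-\min\ell)$.

### 3.2. The SME Guarantee

Define the positive quantities
$$
D=\ell(w_0)-\ell(w'_T),\qquad R=\ell(w'_T)-\min\ell,\qquad C=GL\sqrt{\frac{\tau}{(1-\eta\beta/2)D}} .
$$

**Theorem 3.2** (Zhu et al., 2023, Theorem 4.5). *Suppose Assumption 3.1 holds and $C<1$. Let*
$$
q=(1+\eta\beta)^{T-1},\qquad c=\frac1{q\sqrt\eta},\qquad r=\min\Big\{\frac{cD^2}{4L^2TE^2},\frac{cD}{4LE}\Big\}.
$$
*With probability at least $1-3T\exp(-r)$, some $\widehat w\in[w_0,w_T]$ satisfies, up to a discretization error,*
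$$
\mathcal L_{sim}(w_0-w_T,\nabla\ell(\widehat w))\le
2\eta+\frac{2\eta^2\beta^2T}{\gamma(1-G^2)}\frac DR
+\frac{1+G}{(1-\sqrt\eta)(1-C)}\Big(C+\frac{LTE\eta q}{D}\Big)+G^2. \tag{1}
$$

The discretization error belongs to the original claim. Zhu et al. say after their Theorem 4.3 that they leave it out of the display, regarding it as negligible when GD is close to the flow. We measure this closeness by
$$
Z=\|w'_T-w(\tau)\|,\qquad \zeta=Z\max\Big\{\frac LD,\ \frac LR,\ \frac{\beta}{\sqrt{2\gamma R}}\Big\}.
$$

## 4. Finding a Surrogate Model through a Level Set

We first find a surrogate for the flow (Section 4.1) and then move it to the SGD segment (Section 4.2). The proofs are in Appendix A.

### 4.1. Gradient Flow in Any Dimension

Write $d=w_0-w(\tau)$ and $\mu=\|Qd\|/\|d\|$, and call $[w(\tau),w_0]$ the *chord*. By convexity, $\langle\nabla\ell,d\rangle$ is nondecreasing along the chord from $w(\tau)$ to $w_0$. By (c), it starts positive. Hence every point of the chord has loss at least $\ell(w(\tau))$, and its gradient makes an acute angle with $d$. Let $\theta$ be the smallest of these angles.

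**Proposition 4.1.** *Under Assumption 3.1, $\ \sin^2\theta\le(3G+\mu)^2+(G+\mu)^2$.*

If the bound failed, all gradients on the chord would lean strongly to one side. Run backward, the flow would leave the chord on that side and would have to straighten out in order to return. Convexity forbids this, as one sees by comparing the flow with the chord at equal loss.

To express the bound through the loss, put
$$
D_0=\ell(w_0)-\ell(w(\tau)),\qquad C_0=GL\sqrt{\tau/D_0},\qquad B(x)=x+\tfrac34(G+x)^2 .
$$

**Corollary 4.2.** *Under Assumption 3.1, $\ 1-\cos\theta\le\min\{\tfrac52(G+C_0)^2,\ \tfrac{10}{11}B(C_0)\}$.*

### 4.2. Cosine Similarity for Stochastic Weight Updates

The segment depends on the path only through its endpoint, so it suffices to compare endpoints.

**Lemma 4.3.** *Under Assumption 3.1, $Z\le\beta L\tau\eta/2$. The distance $X=\|w_T-w'_T\|$ satisfies $X\le\tau E$ and, for $\rho>0$,*
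$$
\Pr(X>\rho)\le2\exp\Big(-\frac{\rho^2}{2T\eta^2E^2}\Big).
$$

Keeping the interpolation coefficient of the flow's surrogate gives the main result.

**Theorem 4.4.** *Under Assumption 3.1, with probability at least $1-2\exp\big(-D^2/(4\tau L^2E^2)\big)$, some $\widehat w\in[w_0,w_T]$ satisfies*
$$
\mathcal L_{sim}(w_0-w_T,\nabla\ell(\widehat w))\le
\frac\eta2+\frac{2\eta^2\beta^2T}{\gamma}\frac DR+\frac{LTE\eta}{D}+B(C)+(100\zeta)^2. \tag{2}
$$
*In particular, Theorem 3.2 holds with discretization error at most $(100\zeta)^2$.*

**Remark 4.5.** Fix $\ell$, $w_0$ and $\tau$, and let $\eta\to0$. Lemma 4.3 gives $Z=O(\eta)$, while $D$ and $R$ have positive limits by (c). So $(100\zeta)^2=O(\eta^2)$. Once this term is at most $3\eta/2$, it fits in the gap between $\eta/2$ and $2\eta$. Thus (1) holds with no remainder for all sufficiently small step sizes.

## 5. Discussion and Conclusion

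The SME guarantee follows from one comparison of gradients at equal loss and one perturbation of the endpoint. The low-rank hypothesis is used only for the flow, and the noise estimate does not depend on the dimension. This is why no projection or lifting is needed.

**Limitations and Future Work.** Like the original, our theorem assumes convexity and a forward-moving flow, and it has a discretization term at general step sizes. We have not optimized the constants. The best constant in the first bound of Corollary 4.2 exceeds $1$ by Appendix B, and we do not determine it.

## A. Proofs

### A.1. Proof of Proposition 4.1

Place the origin at $w(\tau)$. Put $e=d/\|d\|$, $g=\nabla\ell/\|\nabla\ell\|$ and $\delta=G+\mu$. Choose an orthonormal basis $m,n$ of $V$ with $n\perp e$. Write $a_e,a_m,a_n$ for the inner products of a vector $a$ with $e,m,n$.

Since $e_m^2=1-\mu^2$, the vector $m$ is at distance $\mu$ from the line $\mathbb Re$. A unit vector $a=a_mm+a_nn+Qa$ with $\|Qa\|\le G$ is therefore within $\delta$ of $\operatorname{span}(e,n)$, and so
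$$
\sin^2\angle(a,e)\le a_n^2+\delta^2. \tag{3}
$$
Suppose the proposition is false. Then (3) gives $|g_n|>\delta+2G$ on the whole chord. By continuity, after changing the sign of $n$ if necessary, $g_n>\delta+2G$ there.

**A point of the flow.** Let $x(s)$, $0\le s\le S$, be the flow run backward at unit speed, so that $x(0)=0$, $x(S)=d$ and $x'=g(x)$. The function $x_n(s)-\delta s$ vanishes at $0$, has positive derivative there, and is nonpositive at $S$. It thus has a positive maximum at some $s\in(0,S)$. For this $s$, put $v=g(x(s))$ and $b=x(s)/s$. Then
$$
v_n=\delta<b_n .
$$
The vector $b$ is an average of values of $g$, so $\|b\|\le1$ and $\|Qb\|\le G$. In particular, $b_m^2\le1-\delta^2\le e_m^2$.

**The chord point of equal loss.** Since $\ell(x(s))$ lies between the losses at the two ends of the chord, some chord point $z$ has $\ell(z)=\ell(x(s))$. Put $u=g(z)$. Convexity gives
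$$
\langle u,x(s)-z\rangle\le0\le\langle v,x(s)-z\rangle. \tag{4}
$$
By (3) and our supposition, $\sin^2\angle(v,e)\le2\delta^2<\sin^2\angle(u,e)$. Both angles are acute, so $k=u_e/v_e$ lies in $(0,1)$. The vector $y=u-kv$ is orthogonal to $e$, and hence to $z$. Therefore (4) yields $\langle y,b\rangle\le0$.

On the other hand, $y_n>2G$ and $\|Qy\|\le2G$. From $\langle y,e\rangle=0$ and $e_n=0$ we also get
$$|y_mb_m|\le|y_me_m|=|\langle Qy,Qe\rangle|\le2G\mu.$$
Consequently
$$
\langle y,b\rangle=y_nb_n+y_mb_m+\langle Qy,Qb\rangle>2G\delta-2G\mu-2G^2=0,
$$
a contradiction. ∎

### A.2. Proof of Corollary 4.2

Write $\chi=\cos\theta$. Since $D_0=\int_0^\tau\|\dot w\|^2dt$, the length $S$ of the flow is at most $\sqrt{\tau D_0}$. Convexity and the minimality of $\theta$ give $D_0\le\langle\nabla\ell(w_0),d\rangle\le L\|d\|\chi$. Also $\|d\|\le S$ and $\|Qd\|\le GS$. Hence
$$
\max\{G,\mu\}\le GS/\|d\|\le\chi C_0 .
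$$
Proposition 4.1 now gives $\sin^2\theta\le5(G+\chi C_0)^2$. We have $G+\chi C_0\le2\chi C_0$ and
$$\chi(G+C_0)^2-(G+\chi C_0)^2=(1-\chi)(\chi C_0^2-G^2)\ge0.$$
It follows that
$$
\tan\theta\le\sqrt{20}\,C_0\le\tfrac92C_0,\qquad \sin\theta\tan\theta\le5(G+C_0)^2 .
$$
The first claim follows from $2(1-\cos\theta)\le\sin\theta\tan\theta$.

For the second, assume $\theta>0$ and put $h=\tan(\theta/2)\in(0,1)$. Then
$$
\frac{B(C_0)}{1-\cos\theta}\ge\frac{\frac29\tan\theta+\frac3{20}\sin\theta\tan\theta}{1-\cos\theta}
=\frac{\frac29(h+h^{-1})+\frac3{10}}{1-h^2}
\ge\frac{\frac29(h+h^{-1})+\frac3{10}}{\frac54-h}\ge\frac{11}{10}.
$$
The last step is $476h^2-387h+80\ge0$, which holds because the discriminant is negative. ∎

### A.3. Proof of Lemma 4.3

The flow has speed at most $L$, so $\|w(t+\eta)-\Phi(w(t))\|\le\beta L\eta^2/2$. Since $\Phi$ is $1$-Lipschitz, the errors of the $T$ steps at most add. This gives the bound on $Z$, and in the same way $X\le\tau E$.

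For the tail, let $X_t=\|w_t-w'_t\|$ and condition on the past at step $t$. The vector $a=\Phi(w_t)-\Phi(w'_t)$ is then fixed, with $\|a\|\le X_t$, and
$$
X_{t+1}^2\le\|a\|^2+\eta^2E^2-2\eta\langle a,\epsilon_t\rangle .
$$
The right side lies between $(\|a\|-\eta E)^2$ and $(\|a\|+\eta E)^2$, and its mean is their midpoint. For $\lambda>0$, the function $y\mapsto\cosh(\lambda\sqrt y)$ is increasing and convex, by its power series. Bounding it by its secant on this interval gives
$$
\mathbb E[\cosh(\lambda X_{t+1})\mid\text{past}]\le\cosh(\lambda\|a\|)\cosh(\lambda\eta E)\le\cosh(\lambda X_t)\exp(\lambda^2\eta^2E^2/2).
$$
Iterating and applying Markov's inequality, we obtain $\Pr(X>\rho)\le2\exp(-\lambda\rho+T\lambda^2\eta^2E^2/2)$. Take $\lambda=\rho/(T\eta^2E^2)$. ∎

### A.4. Proof of Theorem 4.4

By Lemma 4.3, the event $X\le(D/L)\sqrt{\eta/2}$ has the required probability. Work on this event, and set $s_1=LX/D$ and $s_2=\beta X/\sqrt{2\gamma R}$. Using $X\le\tau E$ and $D\le L\|w_0-w'_T\|\le\tau L^2$, we get
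$$
s_1\le\frac{LTE\eta}D,\qquad s_1^2\le\frac\eta2,\qquad 8s_2^2\le\frac{2\eta^2\beta^2T}{\gamma}\frac DR .
$$
So (2) follows if we find $\widehat w$ with
$$
\mathcal L_{sim}\le B(C)+s_1+s_1^2+8s_2^2+(100\zeta)^2. \tag{5}
$$
As $\mathcal L_{sim}\le2$ always, we may assume $s_2\le1/2$ and $\zeta\le1/66$.

**Moving the surrogate.** Let $z=\alpha w_0+(1-\alpha)w(\tau)$ attain the angle $\theta$, and put $\widehat w=\alpha w_0+(1-\alpha)w_T$. Since $|\ell(w(\tau))-\ell(w'_T)|\le LZ\le\zeta\min\{D,R\}$ and $\ell(z)\ge\ell(w(\tau))$, we have
$$
L\|d\|\ge D_0\ge(1-\zeta)D,\qquad \|\nabla\ell(z)\|\ge(1-\zeta)\sqrt{2\gamma R},\qquad C_0^2\le\tfrac{66}{65}C^2 .
$$
The vector $w_0-w_T$ differs from $d$ by at most $X+Z$, and $\nabla\ell(\widehat w)$ differs from $\nabla\ell(z)$ by at most $\beta(X+Z)$. The two relative errors are therefore at most
$$\frac{s_i+\zeta}{1-\zeta}\le s_i+2\zeta<0.74,\qquad i=1,2.$$
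A relative error $s<1$ turns a vector by at most $\arcsin s$, and $\arcsin$ is $\frac32$-Lipschitz on $[0,0.74]$. Thus
$$
\angle\big(w_0-w_T,\nabla\ell(\widehat w)\big)\le\theta+\varphi+\arcsin s_1<\pi,\qquad \varphi:=\arcsin s_2+6\zeta .
$$
Cosine is $1$-Lipschitz, and $\arcsin s_1\le s_1+s_1^2$. Taylor's theorem and the inequality $\varphi\sin\theta\le\frac1{24}\sin^2\theta+6\varphi^2$ then give
$$
\begin{aligned}
\mathcal L_{sim}&\le1-\cos\theta+\varphi\sin\theta+\tfrac12\varphi^2+s_1+s_1^2\\
&\le\tfrac{13}{12}(1-\cos\theta)+\tfrac{13}2\varphi^2+s_1+s_1^2 .
\end{aligned}\tag{6}
$$
By Corollary 4.2, the first term is at most $\frac{13}{12}\cdot\frac{10}{11}\cdot\frac{66}{65}B(C)=B(C)$. The second is at most $8s_2^2+(100\zeta)^2$, because $\varphi\le\frac\pi3s_2+6\zeta$ and $(a+b)^2\le1.1a^2+11b^2$. This proves (5), and hence (2).

**Recovering Theorem 3.2.** Since $c\le1/\eta$, we have $r\le D^2/(4\tau L^2E^2)$, so our failure probability is at most $2\exp(-r)$. For $C<1$,
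$$
B(C)\le G^2+C+C^2+GC\le G^2+\frac{(1+G)C}{1-C}.
$$
Each of the first three terms of (2) is at most its counterpart in (1). ∎

**Remark A.1.** The original has two variations in notation, and both are covered.

1. Its appendix has $c^2$ instead of $c$ in the first entry of $r$. We also have $c^2\le1/\eta$.
2. Its statement prints $C$ with $\ell(w_0)-\ell(w_T)$ in place of $D$. Call that value $\widetilde C$. On our event $\ell(w_0)-\ell(w_T)\le(1+\sqrt\eta)D$, so $C^2\le(1+\sqrt\eta)\widetilde C^2$. Replacing $C$ by $\widetilde C$ in $C+C^2+GC$ thus costs a factor of at most $1+\sqrt\eta$, which the factor $1/(1-\sqrt\eta)$ in (1) absorbs.

## B. Gradient Descent and the Projection Step

### B.1. Bounds for Gradient Descent

Write $\mathcal L_{sim}$ here for $\mathcal L_{sim}(w_0-w'_T,\nabla\ell(\widehat w))$. The intermediate Theorem 4.3 of Zhu et al. reads
$$
\mathcal L_{sim}\le(G+C)^2+\Delta_{trun},\qquad \Delta_{trun}:=\mathcal L_{sim}\big(P(w_0-w'_T),P\nabla\ell(\widehat w)\big). \tag{7}
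$$
This holds at every point of the segment where the terms are defined, by essentially their computation. Let $e$ and $u$ be the unit vectors along $w_0-w'_T$ and $\nabla\ell(\widehat w)$. Smoothness gives $(1-\eta\beta/2)\,\eta\sum_{t<T}\|\nabla\ell(w'_t)\|^2\le D$. With Cauchy–Schwarz and $\|w_0-w'_T\|\ge D/L$, this yields $\|Qe\|\le C$. Hence
$$\langle u,e\rangle\ge\|Pu\|\|Pe\|(1-\Delta_{trun})-GC\ge1-G^2-C^2-GC-\Delta_{trun}.$$

Our proof also gives a bound whose remainder vanishes with the step size. Taking $X=0$ in (6) and using the first bound of Corollary 4.2, we find $\widehat w$ with
$$
\mathcal L_{sim}\le\tfrac{11}4(G+C)^2+(100\zeta)^2 .
$$

### B.2. An Example in Three Dimensions

Zhu et al. argue that $\Delta_{trun}$ comes from discretization alone, by applying their planar proposition to $Pw(t)$. But a projected flow need not follow the field seen on the projected chord, and the conclusion can fail. This is why we measure discretization by $\zeta$.

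**Proposition B.1.** *There are a loss on $\mathbb R^3$, a starting point and a horizon $\tau$ with the following property. For all small $\eta=\tau/T$, Assumption 3.1 holds with $E=0$, and $\mathcal L_{sim}-(G+C)^2$ is bounded below on $[w_0,w'_T]$ by a positive constant independent of $\eta$. By (7), so is $\Delta_{trun}$.*

*Proof.* **A closed polygon.** Let $\sigma=(3,0)$. Define a path $\xi^*$ from the origin of $\mathbb R^2$ by the following legs, where $\rho=\xi_1/\xi_2$.

| Leg $i$ | Velocity $v_i$ | Ends when |
|---|---|---|
| 1 | $\sigma$ | $\xi=(1,0)$ |
| 2 | $(0,-0.1)$ | $\xi=(1,-3)$ |
| 3 | $(-1,2)$ | $\rho=0.45$ |
| 4 | $(0.8,2)$ | $\rho=0.9$ |
| 5 | $(1.75,2)$ | $\rho=1.58$ |
| 6 | $(3.1,2)$ | $\xi_2=0$ |
| 7 | $\sigma$ | $\xi=0$ |

Each leg with velocity $(j,2)$ starts with $\xi_2<0$ and $2\rho>j$. It therefore heads toward the negative $\xi_1$-axis with $\rho$ increasing to infinity, so every leg ends. Let $0=t_0<\dots<t_7=\tau$ be the times of the vertices.

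Put $a_i=\sigma-v_i$, so that $a_1=a_7=0$. On each closed leg $i=2,\dots,6$ we have $\langle a_i,\xi^*\rangle>0$. This is immediate for legs 2 and 6. For the others, the inner product is $|\xi_2|\,(2-(3-j)\rho)>0$. Choose a smooth convex $\Psi$ with $0\le\Psi'\le1$, such that $\Psi'=0$ near $0$ and $\Psi'=1$ at all these inner products. On every leg, $\dot\xi^*=\sigma-\Psi'(\langle a_i,\xi^*\rangle)a_i$.

**A convex potential.** For $M>0$, set
$$
f(t,\xi)=\log\sum_{i=1}^7\exp\Big(M\sum_{k<i}(t-t_k)+\Psi(\langle a_i,\xi\rangle)\Big),\qquad H=\sigma-\nabla_\xi f .
$$
The function $f$ is jointly convex, with bounded first and second derivatives. The field $H$ takes values in the convex hull of the $v_i$ and is Lipschitz in $\xi$ uniformly in $M$. It equals $\sigma$ for $\xi$ in a ball $U$ about $0$ that does not depend on $M$.

As $M\to\infty$, the $i$-th term dominates for $t\in(t_{i-1},t_i)$, so $H(t,\xi^*(t))\to\dot\xi^*(t)$ boundedly almost everywhere. By Grönwall's inequality, the solution of $\dot\xi=H(t,\xi)$, $\xi(0)=0$, has an endpoint $\xi_M=\xi(\tau)$ that tends to $0$.

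**The loss.** Let $\nu=(0,-0.95)$ and $\kappa>0$. For $(x,y)\in\mathbb R\times\mathbb R^2$, put $\xi=y/\kappa-x\nu$ and
$$
\ell(x,y)=-x+\kappa^2f(x,\xi)-\kappa\langle\sigma+\nu,y\rangle+\kappa^3\|(x,y)\|^2 .
$$
This loss is strongly convex and has a Lipschitz gradient. Fix a large $M$ and let $\kappa\to0$. On the ball of radius $2\tau$ about $w_0=0$,
$$
-\nabla\ell=\big(1+O(\kappa^2),\ \kappa(H(x,\xi)+\nu)+O(\kappa^3)\big).
$$
Let $V$ be spanned by the first two coordinate axes. The second component of $H+\nu$ lies in $[-1.05,1.05]$. Hence (b) and (c) hold with $L=1+o(1)$ and $G=(1.05+o(1))\kappa$. Since $D_0\to\tau$, we get
$$(G+C_0)^2=(4.41+o(1))\kappa^2.$$

Along the flow, $\dot x=1+O(\kappa^2)$ and $\dot\xi=H(x,\xi)+O(\kappa^2)$, so $(x,\xi)$ ends at $(\tau,\xi_M)+o(1)$. Thus $\xi\in U$ on the whole chord. The negative gradient there is $(1,\kappa(\sigma+\nu))+O(\kappa^2)$, while the update has direction $(1,\kappa(\nu+\xi_M/\tau+o(1)))$. Uniformly on the chord, their similarity loss is
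$$
\big(\tfrac12\|\sigma-\xi_M/\tau\|^2+o(1)\big)\kappa^2 .
$$
As $\frac12\|\sigma\|^2=4.5>4.41$, taking $M$ large and then $\kappa$ small leaves a positive gap. The gap persists for small $\eta$, because GD converges to the flow and $C\to C_0$. ∎
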